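# APPROXIMATION OF EDGES IN $L_p$. OPTIMAL CURVELETS AND THE LIMITS OF TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on the plane that is $C^\infty$ on both sides of a $C^2$ curve can be approximated in $L_p$ with error $O(N^{-2/p})$ on an adaptive partition into $N$ pieces. For $p\ne2$ we find the best rate that a fixed tight frame can offer unconditionally, that is, when every partial sum containing the $N$ chosen terms must be close to the function. For $2<p<\infty$ the rate is $N^{-2/p}$, and parabolic curvelets attain it. For $1\le p<2$ it is $N^{-r_p}$, with an explicit $r_p<2/p$; for instance, $r_1=(5+\sqrt{41})/8$. It is attained by thresholding curvelets whose aspect ratio is not parabolic.

For $1\le p<2$ the gap persists without unconditionality. No tight frame has an exponent above $1/2+1/p$ under hard or soft thresholding at thresholds fixed in advance. The same number is exactly the best exponent of $N$-term approximation, with polynomially bounded coefficients, among curvelet frames of all admissible aspect ratios. It is reached with angular width $\alpha^{-p/(p+2)}$ at frequency $\alpha$.

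## 1. CURVELET APPROXIMATION IN $L_p$

Candès and Donoho prove in [2] that thresholding a curvelet series approximates a function with a $C^2$ edge with $L_2$ error $O(N^{-1}(\log N)^{3/2})$. Up to the logarithm, a fixed frame thus matches methods that adapt to the edge, such as wedgelets [6]. Their curvelets have angular width $\tau(\alpha)=\alpha^{-1/2}$ at frequency $\alpha$. Shearlets give the same rate [9, 11], and other power laws are studied, again in $L_2$, in [8, 13].

Blanco-Silva [1] allows a general aspect-ratio weight $\tau$ and estimates the resulting curvelets in $L_p$. Since DeVore, Jawerth and Lucier [5] argue that the error in an image should be measured in $L_1$, two questions arise. Which weight is best in $L_p$? Can any fixed frame still compete with adaptive methods?

We show that the situation changes at $p=2$. Throughout, $u=1/p$. For $1\le p<2$ set
$$r_p=\frac{3+2u+\sqrt{9-4u+36u^2}}8,\qquad a_p=1-\frac u{r_p}.\tag{1}$$
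Theorem 1.1 shows that thresholding curvelets with $\tau(\alpha)=\alpha^{-a_p}$ gives the rate $N^{-r_p}$ unconditionally. Theorem 2.1, the main result, shows that no tight frame of any kind, and so no orthonormal basis, improves this unconditional rate. Theorems 1.2 and 2.2 treat best $N$-term approximation by curvelets and plain thresholding in arbitrary tight frames. In $L_1$, where adaptive partitions give the exponent $2$, the exponents are as follows.

| | unconditional | best $N$-term (polynomially bounded coefficients) |
|---|---|---|
| parabolic curvelets | $7/6$ | $4/3$ |
| best aspect ratio | $r_1=1.425\ldots$ | $3/2$ |
| best tight frame | $r_1$ | not considered |

In §1.1 we define the errors and the frames, and in §1.2 we estimate the coefficients of an edge. The curvelet rates are obtained in §1.3 and §1.4. Section 2 depends only on §1.1.1 and on the elementary Remark 1.3.

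### 1.1. Edges and Curvelets.

#### 1.1.1. Definition of edges. Errors of approximation.

Let $\Omega=\{|x|<5\}$, and fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ for $|x|\le3$. Fix a set $\mathcal B\subset C_c^\infty(\Omega)$ that is bounded in every $C^m$ and contains $s\chi$ for $0\le s\le1$. We write $e_\theta=(\cos\theta,\sin\theta)$ and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

**Definition.** The class $\mathcal E$ of *edges* consists of the functions $F1_B$, where $F\in\mathcal B$ and $B$ is the image under a rigid motion of $\{x_2<h(x_1)\}$, with $h\in C^2(\mathbb R)$ and $|h'|,|h''|\le1$.

*Remark 1.1.* Replace $h$ by a piecewise linear interpolant with $N$ knots, and $F$ by a piecewise cubic on $N$ squares. The $L_p$ error is $O(N^{-2/p})$; this is the adaptive rate. We take $F$ smooth so that the edge, and not the contrast, determines the rate.

Tight frames $\Phi=(\varphi_i)$ for $L_2(\mathbb R^2)$ are countable and have frame bound 1. Thus $\|\varphi_i\|_2\le1$ and $f=\sum c_i\varphi_i$, with $c_i=\langle f,\varphi_i\rangle$.

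**Definition.** The *unconditional $N$-term error* of $\Phi$ is
$$U_N(\Phi)_p=\sup_{f\in\mathcal E}\ \inf_{|I|\le N}\ \sup_{I'\supset I,\ I'\text{ finite}}\Big\|f-\sum_{i\in I'}c_i\varphi_i\Big\|_p .$$
A *threshold rule of size $N$* is a family $t_i\in[0,\infty]$ such that every $f\in\mathcal E$ has at most $N$ indices with $|c_i|>t_i$. Hard thresholding keeps these terms, and soft thresholding replaces $c_i$ by $c_i(1-t_i/|c_i|)_+$. The error of either method is the supremum over $\mathcal E$ of its $L_p$ error.

In $U_N$ the set $I$ may depend on $f$ in any way. The only requirement is that further terms do not spoil the approximation.

The lower bounds use corrugated edges, as in Donoho [7]. Fix a nonzero $b\in C_c^\infty(0,1)$ with $0\le b\le1$ and $|b'|,|b''|\le1$. Let $1/\delta$ be an integer, and let $\zeta$ be the indicator of $\{0\le y_2<\delta^2b(y_1/\delta)\}$, so that $\|\zeta\|_1\asymp\delta^3$. For $x\in[0,1]^2$ put $x^k=x+(k\delta,0)$, $0\le k<1/\delta$. Given signs $\varepsilon_k$, set
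$$f^\pm=\chi1_{\{y_2<x_2\}}+\sum_{\varepsilon_k=\pm1}\zeta(\cdot-x^k),\qquad g=f^+-f^-=\sum_k\varepsilon_k\zeta(\cdot-x^k).\tag{2}$$
Both $f^+$ and $f^-$ belong to $\mathcal E$.

#### 1.1.2. Curvelet frames.

Let $W,V\ge0$ be smooth, supported in $[1/2,2]$ and $[-1,1]$, with $\sum_{j\in\mathbb Z}W(2^{-j}s)^2=1$ for $s>0$ and $\sum_{k\in\mathbb Z}V(s-k)^2=1$. A weight $\tau_j=\tau(2^j)$, $j\ge1$, is *admissible* if $2\pi/\tau_j$ is an integer at least 8, $\tau_{j+1}\asymp\tau_j$ and $\tau_j\gtrsim2^{-j}$. At level $j$ we write
$$\rho=2^j,\qquad\tau=\tau_j,\qquad\ell=(\rho\tau)^{-1}.$$

**Definition.** An index $i$ of level $j\ge1$ consists of a direction $e_i=e_{k\tau}$ and a center $\beta_i\in\frac\pi\rho\mathbb Ze_i+\frac{\pi\ell}2\mathbb Ze_i^\perp$. Its curvelet is given by
$$\hat\gamma_i(\xi)=c\,(\ell/\rho)^{1/2}\,W(|\xi|/\rho)\,V\big((\arg\xi-k\tau)/\tau\big)\,e^{-i\beta_i\cdot\xi},$$
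with angles taken modulo $2\pi$. Level 0 consists of the translates by $\frac\pi2\mathbb Z^2$ of the function with transform $c'\big(1-\sum_{j\ge1}W(2^{-j}|\xi|)^2\big)^{1/2}$.

Fourier series on rectangles containing the supports show that, for suitable absolute constants $c,c'$, this is a tight frame $\Gamma_\tau$. We write $\Gamma_a$ when $\tau_j\asymp2^{-aj}$.

*Remark 1.2.* The windows and the free weight follow [1]; the anisotropic lattice and the coarse level follow [2]. A coarse level is needed in $L_1$, since curvelets have mean zero.

Put $|x|_i=\rho|x\cdot e_i|+|x\cdot e_i^\perp|/\ell$. Integration by parts gives, for every $M$,
$$|\gamma_i(x)|\lesssim(\rho/\ell)^{1/2}(1+|x-\beta_i|_i)^{-M}.\tag{3}$$
Any functions $\psi_i$ of one level with the same frequency supports and the bounds (3) satisfy
$$\Big\|\sum a_i\psi_i\Big\|_2^2\lesssim\sum|a_i|^2.\tag{4}$$
Indeed, Schur's test applies within one direction, and the frequency supports of different directions have bounded overlap.

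### 1.2. Coefficient Estimates.

Here $f\in\mathcal E$ and the frame is $\Gamma_a$ with $0<a\le1/2$, so that $\rho\ell\ge1$ and $\rho\ell^2\lesssim1$. As in [2], we cut the edge into fragments.

Fix a real radial $K=\Delta^{120}K_0$, where $K_0$ is a radial bump supported in the unit disc with $\hat K_0\neq0$ on $|\xi|\le2$. Put $K_\rho=\rho^2K(\rho\,\cdot)$ and $\hat\gamma_i^\sharp=\hat\gamma_i/\hat K(\cdot/\rho)$. Then $\gamma_i^\sharp$ satisfies (3), and $c_i=\langle K_\rho*f,\gamma_i^\sharp\rangle$.

**Lemma 1.1.** *For $j\ge1$ there are $O(1/\ell)$ rectangles $Q$ of size $C\ell\times C/\rho$, of which any disc of radius $d\ell$ ($d\ge1$) meets $O(d)$, and a decomposition*
$$K_\rho*f=g_0+\sum_Qg_Q,\qquad g_Q=g_Q'+g_Q''.$$
*Here $g_0=O(\rho^{-240})$ is supported in $|x|\le6$. The functions $g'_Q,g''_Q$ are supported in $Q$, and their derivatives along its long side satisfy*
$$|\partial_Q^mg_Q'|\lesssim\ell^{-m}\quad(m\ge0),\qquad|\partial_Q^mg_Q''|\lesssim\rho\ell^{2-m}\quad(m=0,1,2).\tag{5}$$

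*Proof.* Use coordinates in which $f=F1_{\{x_2<h(x_1)\}}$. Let $h_k$ be the tangent to $h$ at $k\ell$, and put
$$w_Q(x)=w_1(x_1/\ell-k)\,w_2\big(\rho(x_2-h_k(x_1))\big).$$
Here $w_1,w_2\in C_c^\infty$, the integer translates of $w_1$ sum to 1, and $w_2=1$ on a long fixed interval about 0. Since $|h-h_k|\lesssim\ell^2\lesssim1/\rho$ on the support of $w_Q$, these cutoffs sum to 1 within distance $1/\rho$ of the graph. Farther away, the vanishing moments of $K$ give $K_\rho*f=O(\rho^{-240})$. Take $g_Q=w_Q\,(K_\rho*f)$ and let $g_0$ be the remainder.

Let $f_Q=F(k\ell,h(k\ell))1_{\{x_2<h_k(x_1)\}}$ and $g'_Q=w_Q\,(K_\rho*f_Q)$. The convolution is bounded and constant along $Q$, which gives the first part of (5). On $Q$ we have $|K_\rho*(f-f_Q)|\lesssim\rho\ell^2+\ell\lesssim\rho\ell^2$. For the derivatives, write
$$K_\rho*f(x)=\int_{\mathbb R}\int_{y<0}K_\rho\big(z,x_2-h(x_1-z)-y\big)\,F\big(x_1-z,h(x_1-z)+y\big)\,dy\,dz .$$
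The first two derivatives of $x_2-h(x_1-z)$ along $Q$ are $O(\ell)$ and $O(1)$. Those of $K_\rho*f$ are therefore $O(\rho\ell)$ and $O(\rho^2\ell^2+\rho)=O(\rho)$. Leibniz's rule completes the proof. ∎

Accordingly, write $c_i=c_i^0+\sum_Qc_{Q,i}$. At level 0 put $c_i^0=c_i$ and $\rho=1$. We have $|c_i^0|\lesssim\rho^{-240}(1+|\beta_i|)^{-M}$, and a unit disc contains $O(\rho^2)$ centers. Hence $\sum|c^0_i|^{1/20}\lesssim\rho^{-10}$ on each level. Since $\|\gamma_i\|_p\lesssim\rho$, for $0<t\le\infty$ we obtain
$$\sum\min(1,|c_i^0|/t)\lesssim\rho^{-10}t^{-1/20},\qquad\sum\min(|c_i^0|,t)\|\gamma_i\|_p\lesssim\rho^{-9}\min(1,t)^{19/20}.\tag{6}$$

For a pair $(Q,i)$, let $\theta\in[0,\pi/2]$ be the angle between $\mathbb Re_i$ and the short side of $Q$. For $n,d\in\{1,2,4,\dots\}$, let $G(n,d)$ be the set of pairs with
$$n\le1+\theta/\tau<2n,\qquad d\le1+\inf_{x\in Q}|x-\beta_i|_i<2d .$$
It is empty unless $n\lesssim1/\tau$. A given $Q$ occurs in it with $O(n)$ directions. In the norm of such a direction the sides of $Q$ have lengths $O(n)$ and $O(1)$, so there are $O(nd^2)$ centers. Thus each $Q$ occurs in $O(n^2d^2)$ pairs. Each $i$ occurs in $O(d)$ pairs.

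**Lemma 1.2.** *Fix $A\ge3$ and put $H(n)=n^{-A}+\rho\ell^2n^{-3}$. For every $M$ and $(Q,i)\in G(n,d)$,*
$$|c_{Q,i}|\lesssim(\ell/\rho)^{1/2}H(n)\,d^{-M}.$$

*Proof.* If $n\ge4$, the symbol of $\partial_Q$ has size $n/\ell$ on the support of $\hat\gamma_i$. Dividing by it gives $\gamma_i^\sharp=(\ell/n)^m\partial_Q^m\psi$, where $\psi$ satisfies (3). Integrate by parts, with $m\ge A$ for $g_Q'$ and $m=2$ for $g_Q''$. By (5),
$$|c_{Q,i}|\lesssim nH(n)\,(\rho/\ell)^{1/2}d^{-M}\int_Q(1+|x-\beta_i|_i)^{-2}dx .$$
For $n<4$ this follows directly from (3). A unit vector along $Q$ has $|\cdot|_i$-norm comparable to $n/\ell$, so the integral is $O(\ell/(n\rho))$. ∎

**Lemma 1.3.** *Let $1\le p<\infty$ and $q=\max(1,u+\frac12)$. If $|a_{Q,i}|\le(\ell/\rho)^{1/2}$, then*
$$\Big\|\sum_{G(n,d)}a_{Q,i}\gamma_i\Big\|_p\lesssim d^2\rho^{-u}n^q .$$

*Proof.* By Hölder's inequality it suffices to treat $p=1,2,\infty$. For $p=2$, the counts above and (4) bound the squared norm by $Cd^3n^2/\rho$. For $p=\infty$, (3) bounds the terms belonging to one $Q$ by $Cn(1+\operatorname{dist}(x,Q)/(d\ell))^{-2}$, and the sum over $Q$ is $O(dn)$.

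For $p=1$, fix $Q$. Let $T$ be the affine map taking the concentric, parallel rectangle of size $d\ell\times dn/\rho$ onto $[-1,1]^2$. Then $1+|Tx|\lesssim1+|x-\beta_i|_i$ for $(Q,i)\in G(n,d)$. Multiplication by a polynomial does not enlarge frequency supports, so (4) applies to $(1+|Tx|^2)\gamma_i$. By Cauchy–Schwarz,
$$\Big\|\sum_ia_{Q,i}\gamma_i\Big\|_1\lesssim(d^2n\ell/\rho)^{1/2}(n^2d^2\ell/\rho)^{1/2}=d^2n^{3/2}\ell/\rho .$$
Now add over the $O(1/\ell)$ rectangles. ∎

### 1.3. Thresholding.

**Lemma 1.4.** *Fix $0<\eta\le1/4$. At one level $j\ge1$ let $\nu\ge1$, $\mu=\min(\nu,1/\tau)$ and $t=(\ell/\rho)^{1/2}H(\nu)$. If $|a_{Q,i}|\le\min(|c_{Q,i}|,t)$, then*
$$\sum\min(1,|c_{Q,i}|/t)\lesssim\ell^{-1}\mu^2(\nu/\mu)^\eta\le\ell^{-1}\nu^2,\tag{7}$$
$$\Big\|\sum a_{Q,i}\gamma_i\Big\|_p\lesssim\rho^{-u}H(\nu)\,\mu^q(\nu/\mu)^\eta\le\rho^{-u}H(\nu)\,\nu^q.\tag{8}$$
*If only $|a_{Q,i}|\le|c_{Q,i}|$, the norm is $O(\rho^{-u})$.*

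*Proof.* The ratio $H(n)/H(\nu)$ is at most $(\nu/n)^3$ for $n\ge\nu$, and at most $(\nu/n)^A$ for $n\le\nu$. Taking $M=2A/\eta$, we get
$$\sum_dd^2\min\Big(1,\frac{H(n)}{H(\nu)}d^{-M}\Big)\lesssim\min\big((\nu/n)^\eta,(\nu/n)^3\big).$$
For (7), multiply by $n^2/\ell$ and sum over dyadic $n\lesssim1/\tau$. For (8), use Lemma 1.3 and multiply by $\rho^{-u}H(\nu)n^q$ instead. The last claim follows from $\sum_nn^qH(n)\lesssim1$. ∎

**Theorem 1.1.** *Consider $\Gamma_a$ in either of the following cases:*

(i) $1\le p<2$, $\ 0<a\le\frac12$, *and* $\ r=\min\Big\{\dfrac u{1-a},\ \dfrac{1+u-a(u-\frac12)}{1+a}\Big\}$;

(ii) $2<p<\infty$, $\ a=\frac12$, *and* $\ r=2/p$.

*For each $N$ there is a threshold rule of size $N$, constant on each level, whose hard and soft thresholding errors are $O(N^{-r})$. Moreover $U_N(\Gamma_a)_p\lesssim N^{-r}$.*

*Proof.* We find thresholds for which $\sum\min(1,|c_i|/t_i)\lesssim N$, and $\|\sum a_i\gamma_i\|_p\lesssim N^{-r}$ whenever $|a_i|\le\min(|c_i|,t_i)$. All claims follow after dividing $N$ by a constant. Since $\min(|\cdot|,t)$ is subadditive, the numbers $c_i^0$ and $c_{Q,i}$ can be treated separately.

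Put $R_0=N^{1/(1+a)}$ and $R_1=N^{1/(1-a)}$. Use $t=N^{-3}$ at level 0 and $t=\infty$ for $\rho>R_1$. By (6) and Lemma 1.4, these levels contribute a count $O(N)$ and an error $O(N^{-2}+R_1^{-u})$. On the other levels we specify $\nu$ in Lemma 1.4.

(i) Put $E=R_0^{-1-u+a(u-1/2)}$, so that $N^{-r}=\max(E,R_1^{-u})$. Take $A$ large and $\eta$ small in terms of $a$ and $p$.

For $\rho\le R_0$ let $\nu=N/\rho$. Then $\mu\asymp\rho^a$ and $\nu/\mu\asymp(R_0/\rho)^{1+a}$, so the counts (7) sum to $O(N)$. In (8), the first term of $H$ contributes at most $\nu^{2-A}$, with sum $O(N^{-2})$. The second contributes
$$O\big(E\,(\rho/R_0)^{2-u+a(u+5/2)-\eta(1+a)}\big),$$
with sum $O(E)$.

For $R_0<\rho\le R_1$ let
$$\nu^2=(R_1/\rho)^{1-a}\max(R_0/\rho,\rho/R_1)^\eta .$$
The counts $\nu^2/\ell\asymp N\max(R_0/\rho,\rho/R_1)^\eta$ sum to $O(N)$. Since $\nu\ge(R_1/\rho)^{1/8}$, the terms $\rho^{-u}\nu^{q-A}$ sum to $O(R_1^{-u})$. Since $\nu^2\ge R_0^{2a}(R_0/\rho)^{1-a+\eta}$, the remaining terms satisfy
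$$\rho^{1-u}\ell^2\nu^{u-5/2}\lesssim E\,(\rho/R_0)^{2a-1-u+(1-a+\eta)(5/4-u/2)} .$$
For $\eta=0$ the exponent is at most $\frac58(1-2u)<0$. For small $\eta$ these terms therefore sum to $O(E)$.

On all these levels $t\gtrsim N^{-7}$, and $t\lesssim(\rho/R_0)^3$ when $\rho\le R_0$. By (6), the numbers $c_i^0$ add $O(N)$ to the count and $O(R_0^{-2})=O(E)$ to the error.

(ii) Choose $u<v<1/2$ and $\nu^2=(R_1/\rho)^v$. The counts $\rho^{1/2}\nu^2$ sum to $O(N)$, and the errors $\rho^{-u}\nu^{-2}$ sum to $O(R_1^{-u})=O(N^{-2/p})$. Since $N^{-7}\lesssim t\lesssim\nu^{-3}$, (6) gives the same bounds for the $c_i^0$. ∎

*Remark 1.3.* In (i) the first exponent increases with $a$ and the second decreases. Both equal $r$ exactly when $a=1-u/r$ and
$$2r^2-(u+\tfrac32)r-u(u-\tfrac12)=0.\tag{9}$$
The positive root is $r_p$. For $u>1/2$ the left side is negative at $r=1$ and at $r=\frac23(1+u)$, and positive at $r=\frac12+u$. Hence
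$$1<\tfrac23(1+u)<r_p<\tfrac12+u<2u,\qquad0<a_p<\tfrac12 .\tag{10}$$
In particular, Theorem 1.1 gives $U_N(\Gamma_{a_p})_p\lesssim N^{-r_p}$.

### 1.4. Best $N$-term Approximation.

Fix $L\ge1$. Let $\sigma_N(\Gamma_\tau)_p$ be the supremum over $f\in\mathcal E$ of the $L_p$ distance from $f$ to the sums $\sum_{i\in I}a_i\gamma_i$ with $|I|\le N$ and $|a_i|\le N^L$. Free coefficients let us preserve the cancellation among the discarded directions.

**Lemma 1.5.** *Let $\tau$ be admissible, $1\le p\le2$ and $\eta>0$. For all large $R=2^j$,*

(i) $\sigma_N(\Gamma_\tau)_p\gtrsim R^{-u}$ *if* $N\le R^{1-\eta}\tau_j$;

(ii) $\sigma_N(\Gamma_\tau)_p\gtrsim R^{-1-u}$ *if* $N\le R^{1-\eta}/\tau_j$.

*Proof.* (i) Let $P$ be the Fourier multiplier $W(|\xi|/R)^2$, which is bounded on $L_p$ uniformly in $R$. For $f=\chi1_{\{y_2<0\}}$ we have $|Pf|\gtrsim1$ on a horizontal rectangle of size $1\times c/R$. Let $f_N$ be an allowed sum. Only its terms of levels $j-1,j,j+1$ survive in $Pf_N$, and they still satisfy (3). Hence $Pf_N=o(1)$ outside $N$ discs of radius $R^{\eta/2}\ell$. These cover a fraction $O(R^{-\eta/2})$ of the rectangle, so $\|P(f-f_N)\|_p\gtrsim R^{-u}$.

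(ii) Let $\delta=1/R$, and let $\kappa\ne0$ be a Schwartz function with $\hat\kappa$ supported in $[1,2]$. Define
$$Xf(s,\theta)=\int f(y)\,\kappa\big((y\cdot e_\theta-s)/\delta\big)\,dy,\qquad s\in\mathbb R,\quad|\theta|\le\pi/4 .$$
Clearly $\|Xf\|_1\lesssim\delta\|f\|_1$. Plancherel's theorem in $s$ and polar coordinates give $\|Xf\|_2\lesssim\delta^{3/2}\|f\|_2$. By Riesz–Thorin, $\|Xf\|_p\lesssim\delta^{2-u}\|f\|_p$.

Take $g$ from (2) with $x=0$. The numbers $x^k\cdot e_\theta$ are $\delta/\sqrt2$-separated, so $\|Xg\|_\infty\lesssim\delta^3$; also $\|Xg\|_1\lesssim\delta^3$. For $|\xi|\le2R$ the phase $y\cdot\xi$ varies by at most $2+O(\delta)<\pi$ on the support of $\zeta$, so $|\hat\zeta(\xi)|\gtrsim\delta^3$. Thus $\|X\zeta\|_2^2\gtrsim\delta^7$, and averaging shows that $\|Xg\|_2^2\gtrsim\delta^6$ for some choice of signs. These three bounds imply that $|Xg|\gtrsim\delta^3$ on a set of measure $\gtrsim1$.

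On the other hand, $X\gamma_i(s,\theta)$ vanishes unless $i$ has level $j$ or $j+1$ and $e_\theta$ is within $O(\tau_j)$ of $\pm e_i$. In that case $|y\cdot e_\theta|\lesssim\delta|y|_i$, so by (3) it decays rapidly in $|s-\beta_i\cdot e_\theta|/\delta$. If $f_N^\pm$ are allowed sums, then $X(f_N^+-f_N^-)=O(\delta^4)$ outside a set of measure $O(N\tau_j\delta R^{\eta/2})=o(1)$. Therefore
$$\delta^3\lesssim\|X(g-f_N^++f_N^-)\|_p\lesssim\delta^{2-u}\max_\pm\|f^\pm-f_N^\pm\|_p .\qquad∎$$

**Theorem 1.2.** *Let $1\le p<2$. For $0<a\le1/2$,*
$$\sigma_N(\Gamma_a)_p=N^{-s+o(1)},\qquad s=\min\Big\{\frac u{1-a},\frac{1+u}{1+a}\Big\}.$$
*The maximum $s=\frac12+\frac1p$ occurs only at $a=p/(p+2)$. No admissible weight gives $\sigma_N(\Gamma_\tau)_p=O(N^{-s'})$ with $s'>\frac12+\frac1p$.*

*Proof.* The lower bound is Lemma 1.5. For the last claim, apply part (i) of that lemma when $\tau_j\ge R^{-p/(p+2)}$, and part (ii) otherwise.

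For the upper bound, keep the notation $R_0,R_1$. Discard the levels $\rho>R_1$ and the numbers $c_i^0$ of modulus below $N^{-3}$. By (6) and Lemma 1.4, this costs $O(R_1^{-u}+N^{-2})$ and leaves $O(N)$ of the $c_i^0$.

For $\rho\le R_0$ put $\nu=1/\tau$ and $g_Q^\flat=g_Q$. For $R_0<\rho\le R_1$ put $\nu^2=(R_1/\rho)^{1-a}$, and let $g_Q^\flat$ be the convolution of $g_Q$, along the long side of $Q$, with $(\nu/\ell)\Theta(\nu\,\cdot/\ell)$. Here $\hat\Theta\in C_c^\infty(\mathbb R)$ equals 1 near 0. By (5) and Taylor's formula,
$$|g_Q-g_Q^\flat|\lesssim(\nu^{-A}+\rho\ell^2\nu^{-2})\big(1+\operatorname{dist}(\cdot,Q)/\ell\big)^{-2},$$
and the difference is supported in the strip of width $C/\rho$ containing $Q$. Estimating the sum in $L_1$ and $L_\infty$ gives
$$\Big\|\sum_Q(g_Q-g^\flat_Q)\Big\|_p\lesssim\rho^{-u}\nu^{-A}+\rho^{a-u}/N .$$
On one level, $v\mapsto\sum\langle v,\gamma_i^\sharp\rangle\gamma_i$ is the multiplier $W(|\xi|/\rho)^2/\hat K(\xi/\rho)$, which is uniformly bounded on $L_p$. Since $a<u$, replacing every $g_Q$ by $g_Q^\flat$ costs $O(R_1^{-u}+R_0^{-1-u})=O(N^{-s})$ when $A$ is large.

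The frequency support of $g^\flat_Q$ leaves only $O(\nu)$ directions with $\langle g_Q^\flat,\gamma_i^\sharp\rangle\ne0$. Lengthen $Q$ by the factor $N^\eta$ to get $Q^*$. Outside $Q^*$, the $L_1$ norm of $g_Q^\flat$ is $O(N^{-M})$ for every $M$. In these directions, keep the $O(\nu^2N^{2\eta})$ indices whose centers lie within $|\cdot|_i$-distance $N^\eta$ of $Q^*$. By (3), the other coefficients have absolute sum $O(N^{-M})$ for every $M$. As $\nu^2/\ell\lesssim N$, we have kept $O(N^{1+2\eta}\log N)$ terms in all, with bounded coefficients. Finally, $\eta$ is arbitrary. ∎

## 2. APPROXIMATION PROPERTIES OF ARBITRARY TIGHT FRAMES

From now on $\Phi$ is any tight frame, with no localization or smoothness assumed. Errors are measured in $L_p(\Omega)$, which only strengthens the lower bounds. We write $v_i=\langle v,\varphi_i\rangle$ for any function $v$, and $1/p'=1-u$.

The argument has two steps. A frame that approximates straight edges well represents thin strips sparsely. Such a frame then needs many terms for the corrugation (2), and the terms left out can spread over a wide band.

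### 2.1. Strips and Their Superpositions.

#### 2.1.1. Sparsity of strips.

**Lemma 2.1.** *Let $1\le p<\infty$, and let $e$ be the difference of two edges. In each of the following cases there is a set $I$ with $|I|\le2N$ such that, for all $v\in L_2\cap L_{p'}$ vanishing off $\Omega$:*

(i) *if $E>U_N(\Phi)_p$, then $\sum_{i\notin I}|e_i||v_i|\le16E\|v\|_{p'}$;*

(ii) *if $E$ is the soft thresholding error of a rule of size $N$, then*
$$|\langle e,v\rangle|\le2E\|v\|_{p'}+\sum_{i\in I}|e_i||v_i| .$$

*In both cases,*
$$\sum_{i\notin I}|e_i|^2\le16E\|e\|_{p'}.\tag{11}$$

*Proof.* Let $I$ be the union of the sets selected for the two edges.

(i) For either edge $f$, every finite sum of terms $f_i\varphi_i$ with $i\notin I$ has norm at most $2E$. Pair with $v$ and use $\sum|z_i|\le4\sup_J|\sum_{i\in J}z_i|$.

(ii) Soft thresholding is 1-Lipschitz on $\mathbb C$. The difference of the two approximants is therefore $\sum_{i\in I}a_i\varphi_i$ with $|a_i|\le|e_i|$, and it lies within $2E$ of $e$.

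For (11), take $v=e$. ∎

The strip $e^{s,\theta}=\chi1_{\{s\le y\cdot e_\theta<s+\delta\}}$ is a difference of two edges, and vanishes for $|s|>6$. Put
$$A_i=\int_{-\pi/4}^{\pi/4}\int_{\mathbb R}|\langle e^{s,\theta},\varphi_i\rangle|\,ds\,d\theta,\qquad S(\delta)=\sum_iA_i .$$
Suppose that, for every strip, the squares of the coefficients beyond the $2M$ largest sum to at most $B(M)$. Cauchy–Schwarz on dyadic blocks of the decreasing rearrangement gives, for any integer $N_1\ge1$,
$$S(\delta)\lesssim(N_1\delta)^{1/2}+\sum_{M=N_1,2N_1,4N_1,\dots}\big(MB(M)\big)^{1/2}.\tag{12}$$

**Lemma 2.2.** *Let $r>1$ and $\Lambda>0$. Suppose that for all large $N$ either $U_N(\Phi)_p$, or the soft thresholding error of some rule of size $N$, is less than $\Lambda N^{-r}$. Then, for all small $\delta$,*
$$S(\delta)^2\le C\Lambda^{1/r}\delta^{1-u/r},$$
*with $C$ independent of $\Phi$ and $\Lambda$.*

*Proof.* By (11) we may take $B(M)=C\Lambda M^{-r}\delta^{1-u}$. With $N_1=\lceil(\Lambda\delta^{-u})^{1/r}\rceil$ this is at most $C\delta(N_1/M)^r$. Apply (12). ∎

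#### 2.1.2. Twisted superpositions.

Fix $w\in C_c^\infty(-\pi/4,\pi/4)$ with $w\ge0$ and $\int w=1$. Fix a real $m\in C_c^\infty(\mathbb R)$ with $\int m=0$ and $m=1$ on $[-3,3]$. Let $\kappa=m*1_{[0,1)}$, which has mean zero and equals 1 on $[-2,2]$. For $\lambda\ge0$ define
$$\psi_x^\lambda(y)=\chi(y)\int\kappa\big((y-x)\cdot e_\theta/\delta\big)e^{i\lambda\theta}w(\theta)\,d\theta,\qquad F_i^\lambda(x)=\langle\psi_x^\lambda,\varphi_i\rangle .$$
The function $\psi_x^0$ is a spike at $x$. The factor $e^{i\lambda\theta}$ flattens it, as high powers of the complex Riesz transform do (compare [3]). Part (iv) below says that a frame in which strips are sparse hardly registers this change in the moduli of its coefficients. Its proof uses the intersection of two strips, as in Córdoba [4].

**Lemma 2.3.** *Uniformly in $\lambda$, $\delta$, $x$ and $i$:*

(i) $|\psi_x^\lambda(y)|\lesssim\chi(y)(1+\lambda+|y-x|/\delta)^{-1}$ *and* $|\psi^0_x(y)|\lesssim\chi(y)(1+|y-x|/\delta)^{-2}$;

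(ii) $\|F_i^\lambda\|_2\lesssim\delta^2$;

(iii) $\sum_k|F_i^\lambda(x^k)|\lesssim A_i/\delta$;

(iv) $\big\||F_i^\lambda|-|F_i^0|\big\|_2\lesssim\lambda^{1/2}A_i$.

*Proof.* (i) Let $z=(y-x)/\delta$. The function $\theta\mapsto\kappa(z\cdot e_\theta)$ is bounded and supported on a set of measure $O(1/|z|)$. Its total variation is bounded uniformly in $z$, so one integration by parts also gives the bound $C/\lambda$.

For the second estimate, $\kappa$ has a compactly supported primitive. On the support of the integrand, $z\cdot e_\theta$ has derivative of size $|z|$ when $|z|$ is large, and bounded second derivative. Integrating by parts gains another factor $1/|z|$.

(ii) $F_i^\lambda$ is the convolution of $\chi\overline{\varphi_i}$ with a kernel whose transform has modulus $2\pi\delta|\hat\kappa(\delta t)|w(\theta)/|t|$ at $\xi=te_\theta$, and vanishes off the double cone. This is $O(\delta^2)$, because $\hat\kappa(0)=0$.

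(iii) We have
$$F_i^\lambda(x)=\int D(x\cdot e_\theta,\theta)e^{i\lambda\theta}d\theta,\qquad D(s,\theta)=w(\theta)\int m(t)\langle e^{s+\delta t,\theta},\varphi_i\rangle\,dt .$$
The numbers $x^k\cdot e_\theta$ are $\delta/\sqrt2$-separated. Hence $\sum_k|D(x^k\cdot e_\theta,\theta)|\lesssim\delta^{-1}\int|\langle e^{s,\theta},\varphi_i\rangle|\,ds$. Integrate in $\theta$.

(iv) The map $x\mapsto(x\cdot e_\theta,x\cdot e_{\theta'})$ has Jacobian $|\sin(\theta-\theta')|$. Expanding the squares,
$$\int\big||F_i^\lambda|^2-|F_i^0|^2\big|\,dx\le\iint\frac{|e^{i\lambda(\theta-\theta')}-1|}{|\sin(\theta-\theta')|}\,\|D(\cdot,\theta)\|_1\|D(\cdot,\theta')\|_1\,d\theta\,d\theta' .$$
Since $|\theta-\theta'|\le\pi/2$, the quotient is at most $\pi\lambda/2$, and the right side is $O(\lambda A_i^2)$. Now use $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. ∎

### 2.2. The Cost of a Corrugated Edge.

In (2), let $x$ be uniform on $[0,1]^2$ and let the $\varepsilon_k$ be independent random signs. Put $G_i(x)=\langle\zeta(\cdot-x),\varphi_i\rangle$. Young's inequality gives
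$$\|G_i\|_2\le\|\zeta\|_1\le\delta^3,\qquad\mathbb E|g_i|^2=\sum_k\mathbb E|G_i(x^k)|^2\le\delta^5.\tag{13}$$
Also, $\psi^0_{x^k}=1$ on the support of $\zeta(\cdot-x^k)$, so
$$\langle\zeta(\cdot-x^k),\psi^0_{x^k}\rangle=\|\zeta\|_1\asymp\delta^3.\tag{14}$$

**Lemma 2.4.** *Suppose $S(\delta)\le S<\infty$. Let $Z_i\ge0$ be random variables with $\mathbb EZ_i^2\lesssim\delta^3$ and $Z_i\lesssim A_i/\delta$. Then*
$$\mathbb E\sup_{|I|\le2N}\sum_{i\in I}|g_i|Z_i\lesssim\delta^2(N\delta S^2)^{1/3}.$$

*Proof.* For $\mu>0$ let $J=\{i:A_i>\mu\}$. Then $|J|\le S/\mu$ and $\sum_{i\notin J}A_i^2\le S\mu$. The supremum is at most
$$\sum_{i\in J}|g_i|Z_i+CN^{1/2}\delta^{-1}\Big(\sum_{i\notin J}|g_i|^2A_i^2\Big)^{1/2}.$$
By (13), its mean is $O\big(S\delta^4/\mu+(NS\mu\delta^3)^{1/2}\big)$. Choose $\mu$ to make the two terms equal. ∎

We also need Krivine's form of Grothendieck's inequality [12, Theorem 1.f.14]. For a bounded linear operator $T$ between Banach lattices,
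$$\Big\|\Big(\sum_k|Tv^k|^2\Big)^{1/2}\Big\|\le C\,\|T\|\,\Big\|\Big(\sum_k|v^k|^2\Big)^{1/2}\Big\|,\tag{15}$$
with $C$ absolute. The complex case follows by separating real and imaginary parts.

**Proposition 2.1.** *Let $1\le p<2$. There is $c>0$, independent of $\Phi$, such that whenever $S(\delta)\le S<\infty$ and $1\le N\le c/(\delta S^2)$:*

(i) $U_N(\Phi)_p\ge c\,\delta^{1+u}S^{1-2u}$;

(ii) *every threshold rule of size $N$ has soft thresholding error at least $c\,\delta^{1+u}$.*

*Proof.* (i) Put $Z_i=\big(\sum_k|F_i^\lambda(x^k)|^2\big)^{1/2}$, which does not depend on the signs. By the inequalities of Khintchine and Cauchy–Schwarz,
$$\mathbb E\sum_i|g_i|Z_i\gtrsim\sum_k\mathbb E\sum_i|G_i(x^k)||F_i^\lambda(x^k)| .$$
By Parseval's identity and (14), $\sum_i|G_i(x^k)||F_i^0(x^k)|\ge\|\zeta\|_1$. By (13) and Lemma 2.3(iv), replacing $F_i^0$ by $F_i^\lambda$ changes the mean of this sum by at most
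$$\sum_i\|G_i\|_2\,\big\||F_i^\lambda|-|F_i^0|\big\|_2\le C\|\zeta\|_1\lambda^{1/2}S .$$
Choose $\lambda=(2CS)^{-2}$. Then
$$\mathbb E\sum_i|g_i|Z_i\gtrsim\delta^2.\tag{16}$$

Let $E>U_N(\Phi)_p$. For each outcome, Lemma 2.1(i) with $e=g$ provides $I$ such that $v\mapsto(|g_i|v_i)_{i\notin I}$ maps $L_{p'}(\Omega)$ into $\ell_1$ with norm at most $16E$. By Lemma 2.3(i),
$$\sum_k|\psi^\lambda_{x^k}(y)|^2\lesssim\chi(y)^2\big(1+\lambda+|y_2-x_2|/\delta\big)^{-1}.$$
As $p'>2$, the square root of this function has $L_{p'}$ norm $O(\delta^{1-u}\lambda^{1/2-u})$. Thus (15) gives
$$\sum_{i\notin I}|g_i|Z_i\lesssim E\,\delta^{1-u}\lambda^{1/2-u}.$$
By Lemma 2.3(ii) and (iii), Lemma 2.4 applies to the $Z_i$. Together with (16), it yields
$$\delta^2\lesssim E\,\delta^{1-u}S^{2u-1}+\delta^2(N\delta S^2)^{1/3}.$$
For small $c$ the last term is absorbed, and (i) follows.

(ii) Let $E$ be the error, and put $v=\sum_k\varepsilon_k\psi^0_{x^k}$. By (14), $\mathbb E\langle g,v\rangle\asymp\delta^2$. By Lemma 2.3(i), $|v(y)|\lesssim\chi(y)(1+|y_2-x_2|/\delta)^{-1}$, so $\|v\|_{p'}\lesssim\delta^{1-u}$. Lemma 2.4 applies to $Z_i=|v_i|$, and Lemma 2.1(ii) gives
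$$\delta^2\lesssim E\,\delta^{1-u}+\delta^2(N\delta S^2)^{1/3}.$$
The last term is absorbed as before. ∎

### 2.3. Optimal Rates.

**Theorem 2.1.** *There are constants $c_p>0$ such that every tight frame $\Phi$ for $L_2(\mathbb R^2)$ satisfies*
$$\limsup_{N\to\infty}N^{r_p}\,U_N(\Phi)_p\ge c_p\quad(1\le p<2),\qquad U_N(\Phi)_p\ge c_pN^{-2/p}\quad(2\le p<\infty).$$
*For $p\ne2$ these orders are attained: $U_N(\Gamma_{a_p})_p\lesssim N^{-r_p}$ if $1\le p<2$, and $U_N(\Gamma_{1/2})_p\lesssim N^{-2/p}$ if $2<p<\infty$.*

*Proof.* The upper bounds are Theorem 1.1 and Remark 1.3.

Let $p<2$, and write $r=r_p>1$ and $a=a_p$. Suppose that $U_N(\Phi)_p<\Lambda N^{-r}$ for all large $N$. By Lemma 2.2, for small $\delta$ we may use Proposition 2.1(i) with
$$S^2=C\Lambda^{1/r}\delta^a,\qquad N=\lfloor c/(\delta S^2)\rfloor\asymp\Lambda^{-1/r}\delta^{-1-a}.$$
It gives
$$\Lambda^2\delta^{r(1+a)}\gtrsim\Lambda^{-(u-1/2)/r}\,\delta^{1+u-a(u-1/2)}.$$
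By (9) the two powers of $\delta$ agree. So $\Lambda$ is bounded below by a constant independent of $\Phi$.

For $p\ge2$ we use the hypercube argument of Kashin [10] and Donoho [7]. Fix $x$ and take $1/\delta=24N$. The translates $\zeta(\cdot-x^k)$ are orthogonal, so $\sum_k|G_i(x^k)|^2\le\|\zeta\|_1$. Hence $\mathbb E\sum_i|g_i|^4\le3\|\zeta\|_1^2/\delta$. For some choice of signs, every $I$ with $|I|\le2N$ therefore satisfies
$$\sum_{i\in I}|g_i|^2\le(6N/\delta)^{1/2}\|\zeta\|_1=\tfrac12\|g\|_2^2 .$$
Now (11) gives $U_N(\Phi)_p\gtrsim\|g\|_2^2/\|g\|_{p'}\asymp\delta^{2/p}$. ∎

**Theorem 2.2.** *Let $1\le p<2$, let $\Phi$ be a tight frame, and choose for each $N$ any threshold rule of size $N$. The soft thresholding errors are not $o(N^{-1/2-1/p})$, and the hard thresholding errors are not $o(N^{-1/2-1/p}/\log N)$.*

*Proof.* Put $r=\frac12+u>1$, and suppose that the soft errors are less than $\Lambda N^{-r}$ for large $N$. Choose $S$ and $N$ as in the previous proof, with $a=1-u/r$. Proposition 2.1(ii) gives $\Lambda^2\delta^{2r-u}\gtrsim\delta^{1+u}$. The powers agree, so $\Lambda\gtrsim1$.

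Let $T$ be hard thresholding, with error $E\le1/2$. Soft thresholding with the same rule sends $f$ to $\int_0^1T(sf)\,ds/s$. For $f\in\mathcal E$ we have $sf\in\mathcal E$ and $\|sf-T(sf)\|_2\le s\|f\|_2$. The soft error in $L_p(\Omega)$ is therefore at most
$$\int_0^1\min(E,Cs)\,\frac{ds}s\lesssim E\log(1/E).\tag{17}$$
The second claim now follows from the first. ∎

**Corollary 2.2.1.** *Suppose that $\Phi$ is nearly optimal in $L_2$, in the sense that for every $\eta>0$,*
$$\sup_{f\in\mathcal E}\ \inf_{|I|\le N}\sum_{i\notin I}|\langle f,\varphi_i\rangle|^2\lesssim N^{-2+\eta}.$$
*Let $1\le p<2$ and $\eta>0$. Then $U_N(\Phi)_p\gtrsim N^{-(5+2u)/6-\eta}$, and every threshold rule of size $N$ has hard and soft errors $\gtrsim N^{-2(1+u)/3-\eta}$.*

*Proof.* By (12) with $N_1=\lceil\delta^{-1/2}\rceil$, we have $S(\delta)\lesssim\delta^{1/4-\eta'}$ for every $\eta'>0$. Apply Proposition 2.1 with this bound and $\delta\asymp N^{-1/(3/2-2\eta')}$, and take $\eta'$ small. For hard thresholding use (17). ∎

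*Remark 2.1.* By (10), for $1\le p<2$ thresholding in $\Gamma_{a_p}$ is better by a power of $N$ than thresholding in any tight frame that is nearly optimal in $L_2$. By Theorem 1.2, it is also better than $N$-term approximation from parabolic curvelets with freely chosen, polynomially bounded coefficients.

*Remark 2.2.* For plain thresholding with $1\le p<2$, Theorems 1.1 and 2.2 place the best exponent over all tight frames in $[r_p,\frac12+\frac1p]$, strictly below the adaptive exponent $2/p$. We do not determine its exact value. Selections whose thresholds depend on $f$, such as keeping the $N$ largest coefficients, are covered for general frames only in the unconditional sense of Theorem 2.1.
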